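# AN OVER-RELAXED SELF-ADAPTIVE ALGORITHM WITH INERTIAL AND CORRECTION TERMS ON INCONSISTENT LINEAR PROBLEMS: ITS LIMIT AND APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-adaptive splitting algorithms are analysed under the assumption that a solution exists, and are then applied to noisy linear problems that have none. We determine what the algorithm of Kesornprom, Suantai and Cholamjiak does on an arbitrary inconsistent equation $Ax=b$ in Hilbert spaces, without further constraints. We assume nonpositive inertia bounded away from $-1$, a common starting point that is not a least-squares solution, and relaxation parameters in $(1,2)$ that converge to some $\rho\in(1,2)$. The squared residual then tends to exactly $2/(2-\rho)$ times its infimum. Nevertheless, the midpoint of two points computed in each iteration converges strongly to a least-squares solution whenever one exists. The proof rests on a Fejér monotonicity of hyperbolic type. On ill-posed equations with power-law residual decay, constant inertial and correction parameters $\alpha\le0$ and $\delta\in[0,1)$ multiply the asymptotic iteration count by $(1-\alpha)/(1-\delta)\ge1$. In finite dimensions and for constant parameters, we show that $\rho=1$ is the threshold for convergence on inconsistent equations.

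**Keywords.** Correction term; Inconsistent problem; Least squares; Polyak stepsize; Self-adaptive method; Split feasibility problem.

**2020 MSC.** 47J25, 65F10, 65J20, 65K10.

## 1. INTRODUCTION

Many problems of image recovery and data fitting impose one condition on a point $x$ of a Hilbert space $H_1$ and another on its image under a bounded linear operator $A:H_1\to H_2$. The split feasibility problem of Censor and Elfving [5] asks for $x\in C$ with $Ax\in Q$, where $C$ and $Q$ are closed and convex. The split variational inclusion problem [13] replaces these sets by the zero sets of maximal monotone operators. In applications, $Q$ is very often a single data vector $b$.

In 2002, Byrne [4] introduced the iteration
$$x_{n+1}=P_C\big(x_n-\gamma A^*(I-P_Q)Ax_n\big),\qquad 0<\gamma<2/\|A\|^2 .$$
It finds a constrained least-squares solution, if there is one, even when the problem is inconsistent.

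In 2012, López et al. [12] removed the need to know $\|A\|$. Their stepsize, which goes back to Polyak [16], is
$$\gamma_n=\rho_n\frac{\|(I-P_Q)Ax_n\|^2}{\|A^*(I-P_Q)Ax_n\|^2},\qquad 0<\rho_n<2. \tag{1.1}$$
Its analysis uses Fejér monotonicity with respect to the solution set, and so requires consistency.

In 2025, Kesornprom, Suantai and Cholamjiak [10] combined two consecutive steps of the form (1.1) with a negative inertial term and the correction terms of Izuchukwu et al. [9]. Their convergence theorem assumes that a solution exists. Their classification experiment, however, fits 20 unknowns to thousands of samples, where no exact solution can be expected. This raises two questions. What does such an algorithm compute when there is no solution, and what do the inertial and correction terms contribute?

The difficulty is that (1.1) is singular at an unconstrained least-squares solution: the denominator vanishes and the numerator does not. The results we know for Polyak's stepsize with an underestimated optimal value either give approximate optimality [16], change the method by updating the estimate [7], or exhibit instability and cycles [14].

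The closest convergence results concern other regimes. Akaike [1] proved that steepest descent on a positive definite quadratic asymptotically alternates between two directions. Pronzato, Wynn and Zhigljavsky [18] extended this to a family of gradient methods in Hilbert space, and we borrow their use of normalized spectral measures. These theorems require $\rho=1$, a spectrum bounded away from zero, and no memory. Relaxation is studied in dimension two and numerically in [17, Chapter 7]. He et al. [8] construct planar orbits on which the relaxed Polyak stepsize is constant. Oscillation along the leading eigenvector is also known for normalized gradient descent [2] and sharpness-aware minimization [3].

We answer both questions for $C=H_1$, $Q=\{b\}$ and an arbitrary bounded operator $A$. The first three contributions below assume a common starting point and the conditions (I)–(III) of Section 3, in particular $\rho_n\to\rho\in(1,2)$.

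- We identify the limits of the stepsizes, residuals and iterates (Theorem 3.6). If the equation is inconsistent and has a least-squares solution, the iterates either converge strongly to a wrong point or converge weakly, but not strongly, to the right one. A midpoint available at no extra cost converges strongly to the right one.
- We prove a bound on the backward errors of these midpoints that involves neither the dimension nor a condition number (Theorem 3.7). It requires a constant relaxation, a positive minimal residual and a leading eigenvalue.
- We show that convergent inertial parameters and the correction term act on the residual as a change of time scale that slows the method down (Theorem 3.8).
- We prove that, in finite dimensions and with constant parameters, convergence on inconsistent equations persists at $\rho=1$ and fails for almost all initial data when $\rho<1$ (Theorem 4.1). Examples show that the restrictions on $C$, $Q$ and the starting points cannot simply be dropped.

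The main new tool is the identity (2.2). It provides a monotone quantity with convex sublevel sets, which therefore survives the inertial and correction terms. Euclidean Fejér monotonicity is used in this way for mean value iterations in [6].

## 2. PRELIMINARIES AND LEMMAS

Let $H_1,H_2$ be real Hilbert spaces, $A:H_1\to H_2$ a bounded linear operator, and $b\in H_2$. Put
$$d=\inf_{x\in H_1}\|Ax-b\|.$$
A point attaining the infimum is a *least-squares solution*. The equation $Ax=b$ is *inconsistent* if $b\notin\operatorname{ran}A$.

Fix $x_0\in H_1$ and put $r_0=Ax_0-b$. Let $\mu$ be the spectral measure of $r_0$ for $AA^*$, so that $\|p(AA^*)r_0\|^2=\int p^2\,d\mu$ for every polynomial $p$. Then $\mu(\{0\})=d^2$. Put
$$M=\max\operatorname{supp}\mu\le\|A\|^2 .$$
We have $M>0$ exactly when $A^*r_0\ne0$. In finite dimensions, $M=\|A\|^2$ for all $x_0$ outside a proper affine subspace.

Dividing $A$ and $b$ by $\sqrt M$ leaves the iterates below unchanged and multiplies the stepsizes by $M$. **In the lemmas, and in all proofs that use $\mu$, we assume $M=1$.**

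For a polynomial $p$ in the variable $t$, write $m_k=m_k(p)=\int t^kp^2\,d\mu$ and $\|p\|=\sqrt{m_0}$. If $m_1>0$, the *$\sigma$-step* from $p$ is
$$\gamma=\sigma m_0/m_1,\qquad p^+=(1-\gamma t)p. \tag{2.1}$$
Note that $\gamma\ge\sigma$. For $1\le\sigma<2$, define the quadratic form
$$N_\sigma(p)=\sigma m_0-2(\sigma-1)m_1 .$$
It satisfies $(2-\sigma)\|p\|^2\le N_\sigma(p)\le\sigma\|p\|^2$, and in particular it is convex.

**Lemma 2.1.** *For $1\le\sigma<2$, every $\sigma$-step satisfies*
$$(\gamma-1)N_\sigma(p)-N_\sigma(p^+)=\int t\Big[(\sigma-1)(2-\gamma t)^2+\gamma^2(1-t)\big(1-(\sigma-1)t\big)\Big]p^2\,d\mu. \tag{2.2}$$
*Consequently, with $\kappa_\sigma=\frac13\min\{\sigma-1,2-\sigma\}$ and $\Delta=(1-2/\gamma)^2+1-m_2/m_1\ge0$,*
$$N_\sigma(p^+)\le(\gamma-1)(1-\kappa_\sigma\Delta)N_\sigma(p). \tag{2.3}$$

*Proof.* Put $c=\sigma-1$. We have
$$(\sigma-2ct)\big[\gamma-1-(1-\gamma t)^2\big]+(\gamma-2)(\gamma t-\sigma)=t\big[c(2-\gamma t)^2+\gamma^2(1-t)(1-ct)\big],$$
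since both sides equal $(\gamma^2+4c)t-(\sigma\gamma^2+4c\gamma)t^2+2c\gamma^2t^3$. Integrate against $p^2\,d\mu$. The second term on the left contributes zero by (2.1), which proves (2.2).

For $t\in[0,1]$ we have $(\gamma-2)^2\le2(2-\gamma t)^2+2\gamma^2(1-t)$. Hence the bracket in (2.2) is at least $\kappa_\sigma[(\gamma-2)^2+\gamma^2(1-t)]$, and the integral is at least $\kappa_\sigma\gamma^2m_1\Delta$. Finally, $\gamma^2m_1=\gamma\sigma m_0\ge(\gamma-1)N_\sigma(p)$. □

Since $|p^+(1)|=(\gamma-1)|p(1)|$, the lemma says that $N_\sigma(p)/|p(1)|$ does not increase. When $\mu$ has atoms at $0$ and $1$, this quotient has a geometric meaning. On the half-space $\{p(0)=1,\ p(1)>0\}$, with the norm $N_\sigma^{1/2}$, it is a constant multiple of the hyperbolic cosine of the Poincaré distance to one particular point. We shall not need this interpretation.

The next lemma will bound the stepsizes.

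**Lemma 2.2.** *Let $1<\underline\rho<2$ and $0<t_+<1$, and put $h(p)=(\int_{[t_+,1]}p^2\,d\mu)^{1/2}$. There are an integer $K\ge1$ and numbers $\varepsilon>0$ and $\theta\in(0,1)$ such that the seminorm $\Phi(p)=(m_K+\varepsilon m_0)^{1/2}$ satisfies*
$$\frac{\Phi(p^+)^2}{(\gamma-1)^2}\le\theta\,\Phi(p)^2+h(p)^2$$
*for every $\sigma$-step with $\underline\rho\le\sigma<2$.*

*Proof.* Let $g(t)=|1-\gamma t|/(\gamma-1)$. Then $g\le1/(\underline\rho-1)$ on $[0,1/\gamma]$ and $g(t)\le t$ on $[1/\gamma,1]$. Jensen's inequality gives
$$\gamma^{-K}m_0=\sigma^{-K}(m_1/m_0)^Km_0\le\underline\rho^{-K}m_K. \tag{2.4}$$
Splitting the integral at $1/\gamma$ and $t_+$, we obtain
$$\int t^Kg^2p^2\,d\mu\le\theta_0m_K+h(p)^2,\qquad\theta_0=\underline\rho^{-K}(\underline\rho-1)^{-2}+t_+^2 .$$
Choose $K$ so that $\theta_0<1$. Since $m_2\le m_1$,
$$\int g^2p^2\,d\mu\le\frac{1-2\sigma+\sigma\gamma}{(\gamma-1)^2}\,m_0\le\frac{2m_0}{\gamma-1}.$$
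If $\gamma\ge5$, this is at most $m_0/2$. If $\gamma<5$, then by (2.4) it is at most $C_1m_K$, where $C_1=2\cdot5^K/(\underline\rho-1)$. Choose $\varepsilon$ with $\theta_0+\varepsilon C_1<1$, and put $\theta=\max\{\theta_0+\varepsilon C_1,1/2\}$. □

The last lemma will be used at both ends of the spectrum.

**Lemma 2.3.** *Let $\nu$ be a finite measure on $[0,\eta]$, where $0<\eta\le1$, with $0\in\operatorname{supp}\nu$. Let $0\le a_n\le\bar a<1$. Let $\pi_n$ be positive $C^1$ functions on $[0,\eta]$ with $\pi_n(0)=1$ and $-C\le(\log\pi_n)'\le-c<0$. Define*
$$f_{-1}=f_0=1,\qquad g_n=(1-a_n)f_n+a_nf_{n-1},\qquad f_{n+1}=\pi_ng_n.$$
*Then*

(i) *$0<g_n\le1$, $g_n(0)=1$, and $g_n(s)\to0$ for $s>0$;*

(ii) *the probability measures $g_n^2\nu/\int g_n^2\,d\nu$ converge weakly to the point mass at $0$;*

(iii) *$\int g_{n+1}^2\,d\nu\big/\int g_n^2\,d\nu\to1$.*

*Proof.* Clearly $0<g_n\le1=g_n(0)$. For $s'\le s$, induction gives
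$$f_n(s)\le e^{-c(s-s')n/2}f_n(s'),\qquad g_n(s)\le e^{-c(s-s')(n-1)/2}g_n(s').$$
Taking $s'=0$ proves (i). For $s\ge2\varepsilon$ and $n\ge1$, integration over $s'\in[0,\varepsilon]$ gives
$$g_n(s)^2\,\nu([0,\varepsilon])\le e^{-c\varepsilon(n-1)}\int g_n^2\,d\nu,$$
which proves (ii).

For (iii), fix $s$ and put $\xi_n=\log(f_n(s)/f_{n-1}(s))$. Then $\xi_0=0$ and
$$\xi_{n+1}=\log\pi_n(s)+\log(1-a_n+a_ne^{-\xi_n}).$$
Thus $\xi_n\ge\xi_*:=-C+\log(1-\bar a)$. On $[\xi_*,\infty)$, the functions $\xi\mapsto\log(1-a_n+a_ne^{-\xi})$ vanish at $0$ and have a common Lipschitz constant $q<1$. Hence $|\xi_{n+1}|\le Cs+q|\xi_n|$, so $|\xi_n|\le Cs/(1-q)$. Since $g_n$ lies between $f_{n-1}$ and $f_n$,
$$|\log(g_{n+1}(s)/g_n(s))|\le2Cs/(1-q).$$
Now (iii) follows from (ii). □

## 3. MAIN RESULTS

Throughout this section we assume the following.

(I) $\rho_n\in(1,2)$ and $\rho_n\to\rho\in(1,2)$.

(II) $\delta\in[0,1)$ and $-1<\underline\alpha\le\alpha_n\le0$.

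(III) $A^*r_0\ne0$ and $0\in\operatorname{supp}\mu$.

If $0\notin\operatorname{supp}\mu$, then $r_0\in\operatorname{ran}AA^*$ and so $b\in\operatorname{ran}A$. Therefore **(III) holds for every inconsistent equation and every $x_0$ that is not already a least-squares solution.** It also holds for consistent equations whose initial residual involves arbitrarily small singular values.

The following is [10, Algorithm 5.1] with $C=H_1$, $Q=\{b\}$ and a common starting point. We add only the output $u_n$, which is not fed back into the iteration.

**Algorithm 3.1.** *Set $w_{-2}=w_{-1}=x_{-1}=x_0$. For $n\ge0$, compute*
$$\begin{aligned}
w_n&=x_n+\alpha_n(x_n-x_{n-1})+\delta(1+\alpha_n)(w_{n-1}-x_n)-\alpha_n\delta(w_{n-2}-x_{n-1}),\\
y_n&=w_n-\gamma_nA^*(Aw_n-b),\\
x_{n+1}&=y_n-\lambda_nA^*(Ay_n-b),\\
u_n&=\tfrac12(w_n+y_n),
\end{aligned}$$
*where*
$$\gamma_n=\frac{\rho_n\|Aw_n-b\|^2}{\|A^*(Aw_n-b)\|^2},\qquad\lambda_n=\frac{\rho_n\|Ay_n-b\|^2}{\|A^*(Ay_n-b)\|^2}.$$

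As in [10], put $z_n=(1-\delta)x_n+\delta w_{n-1}$, so that $w_n=(1+\alpha_n)z_n-\alpha_nz_{n-1}$. The residuals of $x_n,y_n,z_n,w_n$ have the form $p(AA^*)r_0$. The corresponding polynomials $X_n,Y_n,Z_n,W_n$ are given by $X_0=Z_0=Z_{-1}=1$ and
$$\begin{gathered}
W_n=(1+\alpha_n)Z_n-\alpha_nZ_{n-1},\qquad Y_n=(1-\gamma_nt)W_n,\qquad X_{n+1}=(1-\lambda_nt)Y_n,\\
Z_{n+1}=\delta W_n+(1-\delta)X_{n+1}=P_nW_n,
\end{gathered}\tag{3.1}$$
where $P_n=\delta+(1-\delta)\Pi_n$ and $\Pi_n=(1-\gamma_nt)(1-\lambda_nt)$. The passages from $W_n$ to $Y_n$ and from $Y_n$ to $X_{n+1}$ are $\rho_n$-steps. Put $\underline\rho=\inf_n\rho_n>1$.

**Lemma 3.2.** *Algorithm 3.1 is well defined, and $X_n(1),Z_n(1),W_n(1)>0$. There is $\vartheta\in(0,1)$, depending only on $\underline\rho,\underline\alpha,\delta$, such that*
$$a_n=\frac{-\alpha_nZ_{n-1}(1)}{W_n(1)}\qquad\text{and}\qquad a_n'=\frac{\delta W_n(1)}{Z_{n+1}(1)}$$
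*lie in $[0,1-\vartheta]$. If $\Phi\ge0$ is convex and $F(p)=\Phi(p)/|p(1)|$, then*
$$\begin{aligned}
F(W_n)&\le(1-a_n)F(Z_n)+a_nF(Z_{n-1}),\\
F(Z_{n+1})&\le(1-a_n')F(X_{n+1})+a_n'F(W_n).
\end{aligned}\tag{3.2}$$

*Proof.* If $p(1)\ne0$, then $m_1(p)>0$ because $1\in\operatorname{supp}\mu$. So the step from $p$ is defined, and its stepsize is at least $\underline\rho$. Put $q=(\underline\rho-1)^2<1$. Induction gives positivity, together with
$$X_{n+1}(1)\ge qW_n(1),\qquad Z_{n+1}(1)\ge qW_n(1)\ge q(1+\underline\alpha)Z_n(1).$$
Hence
$$\frac{a_n}{1-a_n}\le\frac1{q(1+\underline\alpha)^2},\qquad\frac{a_n'}{1-a_n'}\le\frac1{q(1-\delta)},$$
which yields $\vartheta$. To obtain (3.2), apply $\Phi$ to the two convex combinations in (3.1) and divide by $W_n(1)$ and $Z_{n+1}(1)$, respectively. □

For such a quotient $F$, we write $F_n=\max\{F(Z_n),F(Z_{n-1})\}$.

**Lemma 3.3.** *Let $F$ be as in Lemma 3.2, and let $s_n>0$ satisfy $s_{n+1}/s_n\to1$. Suppose that, for some $\theta\in(0,1)$ and $J>0$,*
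$$F(X_{n+1})\le\theta\max\{F(W_n),Js_n\}\quad\text{for all large }n.$$
*Then $F(W_n)\le Js_n$ for all large $n$.*

*Proof.* For large $n$, put $L=\max\{F_n,Js_n,Js_{n+1}\}$ and $\theta'=1-\vartheta(1-\theta)$. By (3.2), $F(W_n)\le L$ and $F(Z_{n+1})\le\theta'L$. It follows in turn that $F(W_{n+1})\le L$ and $F(Z_{n+2})\le\theta'L$. So for any fixed $\theta''\in(\theta',1)$ and all large $n$,
$$F_{n+2}/s_{n+2}\le\theta''\max\{F_n/s_n,J\}.$$
Thus $F(W_n)\le F_n\le Js_n$ eventually. □

Fix $t_+\in(1/\underline\rho,1)$ and define $h$ as in Lemma 2.2. Wherever $\Pi_n>0$, we have
$$(\log P_n)'=\frac{(1-\delta)\Pi_n}{P_n}\Big(\frac1{t-1/\gamma_n}+\frac1{t-1/\lambda_n}\Big). \tag{3.3}$$
On $[t_+,1]$ we have $\Pi_n\ge(\underline\rho t_+-1)^2$, and both denominators in the parentheses lie in $[t_+-1/\underline\rho,1]$. So (3.3) lies between two positive constants there, however large the stepsizes are. Lemma 2.3 therefore applies with
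$$s=1-t,\qquad f_n=Z_n/Z_n(1),\qquad g_n=W_n/W_n(1),\qquad\pi_n=P_n/P_n(1)$$
and the numbers $a_n$ of Lemma 3.2. In particular,
$$\tau_n:=h(W_n)/W_n(1)\quad\text{satisfies}\quad\tau_{n+1}/\tau_n\to1. \tag{3.4}$$

**Lemma 3.4.** *The sequences $\{\gamma_n\}$ and $\{\lambda_n\}$ are bounded.*

*Proof.* Take $\Phi$ and $\theta$ from Lemma 2.2, and put $F(p)=\Phi(p)/|p(1)|$. On $[t_+,1]$, the quotient $(\gamma_nt-1)/(\gamma_n-1)$ lies between $c=(\underline\rho t_+-1)/(\underline\rho-1)>0$ and $1$. Hence
$$c\tau_n\le h(Y_n)/|Y_n(1)|\le\tau_n.$$
Two applications of Lemma 2.2 give
$$F(Y_n)^2\le\theta F(W_n)^2+\tau_n^2,\qquad F(X_{n+1})^2\le\theta^2F(W_n)^2+2\tau_n^2.$$
Choose $J$ with $\theta^2+2/J^2<1$. By (3.4) and Lemma 3.3, $F(W_n)=O(\tau_n)$, and then $F(Y_n)=O(\tau_n)$. Therefore $\|W_n\|=O(h(W_n))$ and $\|Y_n\|=O(h(Y_n))$. The stepsize at $p$ is at most $2\|p\|^2/(t_+h(p)^2)$, so the lemma follows. □

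Let $\Gamma$ bound all the stepsizes, and put
$$\eta=\frac1{2\Gamma}<t_+,\qquad l(p)=\Big(\int_{[0,\eta]}p^2\,d\mu\Big)^{1/2}.$$
On $[0,\eta]$ we have $\Pi_n\ge1/4$, and (3.3) lies between two negative constants. By (III), Lemma 2.3 applies there too, with $f_n=Z_n$, $g_n=W_n$, $\pi_n=P_n$ and coefficients $-\alpha_n$. It gives
$$l(W_{n+1})/l(W_n)\to1,\qquad l(W_n)\to d. \tag{3.5}$$

**Lemma 3.5.** *The probability measures $\mu_n=W_n^2\mu/\|W_n\|^2$ converge weakly to the measure $\mu_*$ that has mass $1-\rho/2$ at $0$ and mass $\rho/2$ at $1$.*

*Proof.* Put $F(p)=N_\rho(p)/|p(1)|$, $s_n=\tau_nl(W_n)$, and
$$J_n=\frac{F(W_n)}{s_n}=\frac{N_\rho(W_n)}{h(W_n)\,l(W_n)},\qquad J_*=2\sqrt{\rho(2-\rho)}.$$
By (3.4) and (3.5), $s_{n+1}/s_n\to1$. Let $\Delta_n$ be the number $\Delta$ of Lemma 2.1 for the step from $W_n$, and put $\kappa=\inf_n\kappa_{\rho_n}>0$. Since $N_{\rho_n}/N_\rho\to1$ uniformly, two applications of (2.3) give
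$$F(X_{n+1})\le(1+o(1))(1-\kappa\Delta_n)F(W_n). \tag{3.6}$$

Suppose that $\Delta_n\to0$ along a subsequence. Along it, $\gamma_n\to2$, $\int t\,d\mu_n=\rho_n/\gamma_n\to\rho/2$, and $\int t(1-t)\,d\mu_n\to0$. Hence $\mu_n\to\mu_*$ and $J_n\to J_*$ along that subsequence.

Now fix $J>J'>J_*$. By the preceding paragraph, there is $\varepsilon>0$ such that every large $n$ satisfies $\Delta_n\ge\varepsilon$ or $J_n\le J'$. In both cases, (3.6) gives $F(X_{n+1})\le\theta\max\{F(W_n),Js_n\}$ for large $n$, with a fixed $\theta<1$. Lemma 3.3 shows that $\limsup J_n\le J$. Thus
$$\limsup_{n\to\infty}J_n\le J_*. \tag{3.7}$$

Take any subsequence along which $l(W_n)/\|W_n\|\to\bar l$ and $h(W_n)/\|W_n\|\to\bar h$. The weight $\rho-2(\rho-1)t$ defining $N_\rho$ is at least $2-\rho$ and equals $\rho$ at $0$. By Lemma 2.3(ii), the mass of $\mu_n$ in $[0,\eta]$ concentrates at $0$. So (3.7) yields
$$\rho\bar l^{\,2}+(2-\rho)(1-\bar l^{\,2})\le J_*\bar l\,\bar h\le J_*\bar l\sqrt{1-\bar l^{\,2}}.$$
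The arithmetic–geometric mean inequality forces equality throughout. Hence $\bar l^{\,2}=1-\rho/2$ and $\bar h^2=\rho/2$. By Lemma 2.3(ii), the mass in $[t_+,1]$ concentrates at $1$. This proves the lemma. □

**Theorem 3.6.** *Under (I)–(III), Algorithm 3.1 has the following properties.*

(a) *$\gamma_n\to2/M$ and $\lambda_n\to2/M$.*

(b) *The residuals satisfy*
$$\|Au_n-b\|\to d,\qquad\frac{\|Ax_{n+1}-b\|^2}{\|Au_n-b\|^2}\to\frac2{2-\rho}.$$

(c) *Suppose that least-squares solutions exist, and let $x^\dagger$ be the one nearest to $x_0$. Then $u_n\to x^\dagger$ strongly, whereas*
$$\|x_n-x^\dagger\|\to R:=d\sqrt{\frac{\rho}{(2-\rho)M}}.$$
*If $\mu(\{M\})>0$, then $x_n\to x^\dagger+Rv$ strongly, where $v$ is the normalized projection of $x_0-x^\dagger$ onto $\ker(A^*A-MI)$. If $\mu(\{M\})=0$, then $x_n$ converges weakly to $x^\dagger$.*

(d) *If there is no least-squares solution, then $\|u_n\|\to\infty$ and $\|x_n\|\to\infty$.*

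*Proof.* By Lemma 3.5, $\gamma_n=\rho_n/\int t\,d\mu_n\to2$. Since $(1-2t)^2=1$ on the support of $\mu_*$, the measures $Y_n^2\mu/\|W_n\|^2$ also converge to $\mu_*$. Hence $\lambda_n\to2$, which proves (a).

The residual polynomial of $u_n$ is $U_n=(1-\gamma_nt/2)W_n$. Lemma 3.5 and (a) give
$$\|X_{n+1}\|\sim\|W_n\|,\qquad\|U_n\|^2\sim(1-\rho/2)\|W_n\|^2\sim l(W_n)^2. \tag{3.8}$$
Together with (3.5), this proves (b).

For (c), put $e_0=x_0-x^\dagger\in(\ker A)^\perp$. Since $A^*(Ax-b)=A^*A(x-x^\dagger)$, we have $w_n-x^\dagger=W_n(A^*A)e_0$, and similarly for the other iterates. The spectral measure of $e_0$ for $A^*A$ is the finite measure $\tilde\mu=t^{-1}\mu$ on $(0,1]$.

By Lemma 2.3(i) and dominated convergence, $\int_{(0,\eta]}W_n^2\,d\tilde\mu\to0$. On $(\eta,1]$, use Lemma 3.5 and $\|W_n\|^2\to2d^2/(2-\rho)$. We conclude that $W_n^2\tilde\mu$ converges weakly to the mass $R^2$ at $1$. Integrating the functions $1$, $(1-\gamma_nt/2)^2$ and $(\Pi_n-1)^2$ against these measures, we obtain
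$$\|w_n-x^\dagger\|\to R,\qquad\|u_n-x^\dagger\|\to0,\qquad\|x_{n+1}-w_n\|\to0.$$

Suppose that $\mu(\{1\})>0$. By Lemma 2.3(i), $W_n/W_n(1)$ converges boundedly on $[t_+,1]$ to the indicator of $\{1\}$. Since $W_n(1)>0$, it follows that $W_n(1)\mu(\{1\})^{1/2}\to R$ and $w_n-x^\dagger\to Rv$.

Suppose that $\mu(\{1\})=0$. The bounded sequence $w_n-x^\dagger$ is orthogonal to $\ker(A^*A-I)$. Its spectral projection onto $[0,1-\varepsilon]$ tends to zero for every $\varepsilon>0$, and it has no spectral component above $1$. Hence it converges weakly to zero. This proves (c).

By (b) and weak lower semicontinuity, any weak cluster point of $\{u_n\}$ is a least-squares solution. By (a) and (3.8), $\{x_{n+1}-u_n\}$ is bounded. This proves (d). □

We next give a bound that is not asymptotic. The number $\|A^*(Au-b)\|/\|Au-b\|$ is Stewart's backward error [19]: $u$ is an exact least-squares solution for an operator at that distance from $A$.

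**Theorem 3.7.** *Assume in addition that $\rho_n\equiv\rho$, $d>0$ and $h_0:=\mu(\{M\})^{1/2}>0$. Then*
$$\sum_{n=0}^\infty\frac{\|A^*(Au_n-b)\|^2}{\|Au_n-b\|^2}\le CM\log\frac{\|r_0\|^2}{d\,h_0},$$
*where $C$ depends only on $\rho$, $\underline\alpha$ and $\delta$.*

*Proof.* We use the notation of the proof of Lemma 3.5. Now (3.6) holds without the factor $1+o(1)$. By (3.2),
$$F(Z_{n+1})\le(1-\vartheta\kappa\Delta_n)F_n,\qquad F(Z_{n+2})\le F(W_{n+1})\le(1-\vartheta^2\kappa\Delta_n)F_n.$$
Thus
$$F_{n+1}\le F_n,\qquad F_{n+2}\le(1-\vartheta^2\kappa\Delta_n)F_n. \tag{3.9}$$
We have $F_0\le\rho\|r_0\|^2$. Moreover, if $p(0)=1$ and $p(1)>0$, then
$$F(p)\ge\frac{\rho d^2+(2-\rho)h_0^2p(1)^2}{p(1)}\ge J_*dh_0.$$
Taking logarithms in (3.9), and summing over even and odd $n$ separately, gives
$$\sum_n\Delta_n\le\frac2{\vartheta^2\kappa}\log\frac{\rho\|r_0\|^2}{J_*dh_0}.$$

It remains to bound $m_1(U_n)/m_0(U_n)$. If $\gamma_n\ge4$, this quotient is at most $1\le4\Delta_n$. If $\gamma_n<4$, the inequality $(2-\gamma t)^2\le2(\gamma-2)^2+2\gamma^2(1-t)$ gives
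$$m_1(U_n)\le\tfrac12\gamma_n^2m_1(W_n)\Delta_n\le4\Delta_n\|W_n\|^2.$$
Also, $\int U_nW_n\,d\mu=(1-\rho/2)\|W_n\|^2$, so $\|U_n\|\ge(1-\rho/2)\|W_n\|$. In both cases the quotient is at most $16\Delta_n/(2-\rho)^2$. Finally, $\|r_0\|^2\ge2dh_0$, so the constant inside the logarithm can be absorbed into $C$. □

To measure the effect of the inertial and correction terms, let
$$\omega(\tau)=\|e^{-\tau AA^*}r_0\|.$$
This is the residual at time $\tau$ of the gradient flow $\dot x=-A^*(Ax-b)$ started at $x_0$. The next theorem adds to Theorem 3.6 when $d=0$.

**Theorem 3.8.** *Assume (I)–(III) and $\alpha_n\to\alpha$, and put*
$$s=\frac4M\cdot\frac{1-\delta}{1-\alpha}.$$
*For every $\varepsilon\in(0,1)$ and all large $n$,*
$$(1-\varepsilon)\,\omega\big((1+\varepsilon)sn\big)\le\|Au_n-b\|\le(1+\varepsilon)\,\omega\big((1-\varepsilon)sn\big).$$
*In particular, if $\omega(\tau)\sim c\tau^{-\nu}$ with $c,\nu>0$, then*
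$$\|Ax_n-b\|\sim c\sqrt{\frac2{2-\rho}}\,(sn)^{-\nu}.$$
*In that case, the number of iterations needed to reach a small residual is asymptotically $(1-\alpha)/(1-\delta)$ times the number needed with $\alpha_n\equiv0$ and $\delta=0$.*

*Proof.* Put $s_\pm=(1\pm\varepsilon)s$. For fixed $\beta$, and uniformly in $n$,
$$P_n(t)\big(1+\alpha_n-\alpha_ne^{\beta t}\big)e^{\beta t}=1+\big[(1-\alpha_n)\beta-(1-\delta)(\gamma_n+\lambda_n)\big]t+O(t^2).$$
By Theorem 3.6(a), there are $k$ and $\eta'\in(0,\eta]$ such that, for $n\ge k$ and $t\in[0,\eta']$, this expression is at least $1$ for $\beta=s_+$ and at most $1$ for $\beta=s_-$.

After decreasing $\eta'$, the inequalities
$$(1-\varepsilon/4)e^{-s_+nt}\le Z_n(t)\le(1+\varepsilon/4)e^{-s_-nt},\qquad0\le t\le\eta',$$
hold for $n=k-1$ and $n=k$, because $Z_n(0)=1$. By (3.1) and induction, they hold for all $n\ge k$. Since $W_n$ lies between $Z_{n-1}$ and $Z_n$, a further decrease of $\eta'$ gives the same inequalities for $W_n$, with $\varepsilon/2$ in place of $\varepsilon/4$.

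By (3.8) and Lemma 2.3(ii), $\|U_n\|^2\sim\int_{[0,\eta']}W_n^2\,d\mu$. By (III), $\omega(\tau)^2\sim\int_{[0,\eta']}e^{-2\tau t}\,d\mu$. This proves the first assertion. The others follow from Theorem 3.6(b) on letting $\varepsilon\to0$. □

## 4. SHARPNESS AND EXAMPLES

In this section we drop assumption (I). We first show that $\rho=1$ is the threshold for convergence. The measure-theoretic part of the proof follows the argument of [11] for avoiding saddle points.

**Theorem 4.1.** *Let $H_1,H_2$ be finite-dimensional, $A\ne0$ and $d>0$. Let $\rho_n\equiv\rho$, $\alpha_n\equiv\alpha\in(-1,0]$ and $\delta\in[0,1)$.*

(i) *If $1\le\rho<2$, then from every common starting point with $A^*r_0\ne0$, the sequence $\{x_n\}$ converges to a point that is not a least-squares solution.*

(ii) *If $0<\rho<1$, then for Lebesgue almost every $(w_{-2},w_{-1},x_{-1},x_0)$, the iteration is well defined and $\{x_n\}$ does not converge. If $\alpha=0$, this also holds for almost every common starting point.*

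*Proof.* (i) By Theorem 3.6, only $\rho=1$ remains. Here $h_0>0$, and every step satisfies $\gamma-1\ge d^2/m_0>0$. Hence positivity at $t=1$ and (3.2) still hold, with weights in $[0,1]$.

Put $F(p)=\|p\|^2/|p(1)|$. By (2.2) and the inequality $(\gamma-1)m_0\le\gamma^2m_1$, we have $F(p^+)\le(m_2/m_1)F(p)$. So every polynomial $p$ in (3.1) satisfies $F(p)\le F_0$. This gives $\|p\|\le F_0/h_0$ and $|p(1)|\ge d^2/F_0$. The stepsizes therefore lie in a compact subset of $(1,\infty)$, and the proof of Lemma 3.2 again provides some $\vartheta>0$.

Thus (3.9) holds with $1-m_2(W_n)/m_1(W_n)$ in place of $\kappa\Delta_n$. Since $F_n\ge2dh_0$, this quantity tends to zero. Hence $W_n(t)\to0$ at every atom $t\in(0,1)$. For a measure supported on $\{0,1\}$ with both masses positive, two $1$-steps return to their starting point. By continuity, $Z_{n+1}-W_n\to0$ in $L^2(\mu)$, and so
$$Z_{n+1}-Z_n=\alpha(Z_n-Z_{n-1})+o(1).$$
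It follows that $Z_{n+1}-Z_n\to0$. Since $F_n$ converges, so does
$$F(Z_n)=d^2/Z_n(1)+h_0^2Z_n(1)+o(1).$$
The bounded sequence $Z_n(1)$ thus has at most two cluster points, and its increments vanish. So it converges, and its limit is positive. This proves (i).

(ii) Let $r_*$ be the point of least norm in the affine space $\mathcal R=\operatorname{ran}A-b$. On $\mathcal R\setminus\{r_*\}$ define
$$Sr=r-\rho\frac{\|r\|^2}{\|A^*r\|^2}AA^*r,$$
and put $T=\delta I+(1-\delta)S^2$. The residuals of $(z_n,z_{n-1})$ evolve under the rational map $\Psi(r,r')=(T((1+\alpha)r-\alpha r'),r)$. If $\alpha=0$, we take $\Psi=T$ instead.

Since $\langle r,Sr\rangle=(1-\rho)\|r\|^2$, we have
$$\|Sr\|\ge(1-\rho)\|r\|,\qquad\langle r-r_*,Sr-r_*\rangle=(1-\rho)\|r\|^2-d^2.$$
The second relation shows that $\|Sr\|\to\infty$ as $r\to r_*$. Suppose that $x_n$ converges. Since $\delta<1$, the sequences $z_n$ and $w_n$ have the same limit, and we denote its residual by $r$. By the first relation, the residuals of $y_n$ are bounded. Hence $r\ne r_*$, $Sr\ne r_*$ and $S^2r=r$.

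An equation $(1-\gamma t)(1-\lambda t)=1$ has only one nonzero root. So $r-r_*$ is a multiple of a unit eigenvector $e$ of $AA^*$. On the line $\{r_*+\xi d\,e\}$, the map $S$ acts as
$$\varphi(\xi)=(1-\rho)\xi-\rho/\xi. \tag{4.1}$$
With $\xi'=\varphi(\xi)$, the equation $\varphi(\xi')=\xi$ reads $(\xi+\xi')(1+1/(\xi\xi'))=0$. Since $1+\xi\xi'=(1-\rho)(1+\xi^2)\ne0$, we get $\xi'=-\xi$. Thus $\xi^2=\rho/(2-\rho)$ and $\varphi'(\pm\xi)=3-2\rho$. Therefore $DT(r)$ has the eigenvalue
$$q=\delta+(1-\delta)(3-2\rho)^2>1.$$
The equation $\zeta^2=q((1+\alpha)\zeta-\alpha)$ has a root $\zeta>1$, which is an eigenvalue of $D\Psi$.

At such a fixed point, split the space according to the eigenvalues of modulus greater than $1$ and at most $1$, and choose adapted norms. Consider two distinct points of a small ball whose difference has its first component at least as large as its second. Their images have the same property, and the first component grows by a fixed factor greater than $1$. Hence the points whose orbits remain in the ball lie on a Lipschitz graph over the second subspace, which is a null set. Countably many such balls cover the fixed points.

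It remains to check that preimages of null sets under $\Psi$ are null. Take $e$ with eigenvalue $\|A\|^2$ and let $\xi\to\infty$. Direct differentiation shows that $DS(r_*+\xi d\,e)\to I-\rho AA^*/\|A\|^2$. Thus $DT$ tends to a positive definite operator. So the Jacobian determinant of $\Psi$ is a nonzero rational function, and $\Psi$ is a local diffeomorphism off a null set. The set where $\Psi$ is undefined is also null. Finally, the initial state is a surjective affine function of the initial data. This proves (ii). □

Even when the iterates diverge, a weighted mean retains the least-squares solution.

**Proposition 4.2.** *Suppose that a least-squares solution exists, $\rho_n\in(0,2)$, $\sum\rho_n=\infty$, $\alpha_n\equiv\alpha\in(-1,0]$, $\delta\in[0,1)$, and Algorithm 3.1 is well defined. Put*
$$\Gamma_n=\sum_{k<n}(\gamma_k+\lambda_k),\qquad\bar x_n=\Gamma_n^{-1}\sum_{k<n}(\gamma_kw_k+\lambda_ky_k).$$
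*Then*
$$\|A^*(A\bar x_n-b)\|\le\frac{4\|x_0-x^\dagger\|+2d\sqrt{2\Gamma_n}}{(1-\delta)\Gamma_n}\to0.$$
*If $\operatorname{ran}A$ is closed, then $\bar x_n\to x^\dagger$.*

*Proof.* A step with stepsize $\gamma$ from a point with residual $r$ changes the squared distance to $x^\dagger$ by $\gamma(2d^2-(2-\rho_n)\|r\|^2)\le2\gamma d^2$. By convexity,
$$\|z_n-x^\dagger\|^2\le\|x_0-x^\dagger\|^2+2d^2\Gamma_n.$$
Summing the recursion for $z_{k+1}-\alpha z_k$ gives
$$(1-\delta)\Gamma_nA^*(A\bar x_n-b)=(x_0-z_n)-\alpha(x_0-z_{n-1}).$$
This proves the bound. Also $\Gamma_n\to\infty$, since $\gamma_k\ge\rho_k/\|A\|^2$. If the range is closed, $A^*A$ is bounded below on $(\ker A)^\perp$, which contains $\bar x_n-x^\dagger$. □

In the following examples, $H_1=\mathbb R$ and $\rho_n\equiv\rho\in(1,2)$.

**Example 4.3** (different starting points). Let $A\xi=(\xi,0)$ and $b=(0,1)$, so that one step is the map (4.1). Let $\alpha_n\equiv\alpha\in(-1,-1/2)$ and $T=\delta I+(1-\delta)\varphi\circ\varphi$. The quotient $T(\xi)/\xi$ tends to $\infty$ as $\xi\downarrow0$ and equals $1$ at $\xi=R$. So it equals $-1/(1+2\alpha)>1$ at some $\xi\in(0,R)$. If $z_{-1}=T(\xi)$ and $z_0=-T(\xi)$, then $w_n=(-1)^n\xi$, and $\{x_n\}$ does not converge.

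**Example 4.4** (an active constraint). Keep $A$ and $b$ from Example 4.3. Project $x_{n+1}$ onto $C=[-R/2,R/2]$, as in [10], and start in $C\setminus\{0\}$. Then $w_n\in C$, and $|u_n|=\frac12|(2-\rho)w_n-\rho/w_n|$ is bounded away from zero. So the midpoints miss the least-squares solution $0$.

**Example 4.5** (a polyhedral set $Q$). Let $A\xi=(\xi,\sqrt3\,\xi,0)$ and $Q=\{0\}\times[0,\infty)\times\{1\}$. The distance from $A\xi$ to $Q$ is least at $\xi=0$. One step with stepsize (1.1) is $\xi\mapsto(1-\rho)\xi-\rho/(k\xi)$, where $k=1$ for $\xi>0$ and $k=4$ for $\xi<0$. If $x_n\to\xi$ and $u_n\to0$, then $\xi\ne0$ and the step exchanges $\xi$ and $-\xi$. This requires $k\xi^2=\rho/(2-\rho)$ for both values of $k$, which is impossible.

## 5. APPLICATIONS

Throughout this section, (I) and (II) are in force and the starting points coincide.

**5.1. Application to affine split feasibility problems.** Let $A_1,\dots,A_k$ be bounded linear operators on $H_1$, and let $Q_1,\dots,Q_k$ be closed affine subspaces of their target spaces. The map $x\mapsto((I-P_{Q_i})A_ix)_{i\le k}$ is affine, so it has the form $x\mapsto Ax-b$. Each step of Algorithm 3.1 becomes
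$$x\mapsto x-\rho_n\frac{\sum_i\|(I-P_{Q_i})A_ix\|^2}{\|\sum_iA_i^*(I-P_{Q_i})A_ix\|^2}\sum_iA_i^*(I-P_{Q_i})A_ix.$$
For $A_i=I$, this is the extrapolated parallel projection step of Pierra [15]. Theorem 3.6 gives the following result.

**Corollary 5.1.** *Suppose that the conditions $A_ix\in Q_i$ have no common solution, that $G(x)=\sum_i\operatorname{dist}(A_ix,Q_i)^2$ has a minimizer, and that $x_0$ is not one. Then $u_n$ converges strongly to the minimizer nearest to $x_0$, whereas $G(x_n)\to\frac2{2-\rho}\min G$.*

Similarly, let $f$ be a continuous convex quadratic function that has a minimizer, and let $\ell<\min f$. Then $f-\ell=\frac12\|Ax-b\|^2$ for an inconsistent equation. Thus gradient descent with the Polyak stepsize $2\rho(f-\ell)/\|\nabla f\|^2$, started away from the minimizers, finds an exact minimizer through its midpoints. The lower bound $\ell$ is arbitrary and is never updated.

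**5.2. Application to image recovery.** Let $Ax=k*x$ on $L^2(\mathbb R^2)$, where the blur $k$ is a probability density. Suppose that the Fourier transform of $r_0$ is nonzero almost everywhere. The function $|\hat k|$ is continuous, equals $1$ only at the origin, and vanishes at infinity. Hence (III) holds, $M=1$ and $\mu(\{1\})=0$. So the self-adaptive stepsizes tend to $2$. If the inertial parameters converge, Theorem 3.8 describes the decay of the residual.

Now take two different exposures $b_1,b_2$ of the same image, and put $Ax=(k*x,k*x)$ and $b=(b_1,b_2)$. Then $d>0$. Suppose that the Fourier transform of $k*x_0-(b_1+b_2)/2$ is nonzero almost everywhere and that a least-squares image exists. By Theorem 3.6(c), $x_n$ converges to $x^\dagger$ weakly but not strongly, while $u_n$ converges to it strongly.

**5.3. Application to data classification.** In an extreme learning machine with sigmoid activation, the hidden-layer matrix $A$ has positive entries. By the Perron–Frobenius theorem, its largest singular value is simple, with a unit left singular vector $e$ whose entries are all positive. Suppose that the target vector $b$ is not in $\operatorname{ran}A$, that the weights are unconstrained, and that $\langle r_0,e\rangle\ne0$. Theorem 3.6 gives
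$$Ax_n\to Ax^\dagger+\operatorname{sign}\langle r_0,e\rangle\sqrt{\frac\rho{2-\rho}}\;d\,e,\qquad Au_n\to Ax^\dagger.$$
Thus the limit of $x_n$ shifts every training score in the same direction, and the starting point decides which. The limiting squared loss is 10 times the minimum for $\rho=1.8$, and 20 times the minimum for $\rho=1.9$. Reporting $u_n$ removes this bias. The experiments in [10] include a projection onto a bounded set, so these conclusions apply to them only if that projection is never active.

## 6. CONCLUSIONS

On an unconstrained inconsistent linear equation, and under (I)–(III), the self-adaptive stepsize tends to the stability limit $2/M$. When a least-squares solution exists, the method settles into an oscillation around it. Taking two steps per iteration hides the oscillation, and taking the midpoint removes it. The negative inertial and correction terms change neither the limit nor its bias, and on ill-posed equations with power-law decay they slow the method by an explicit factor. Examples 4.4 and 4.5 show that active constraints and non-affine sets need a different remedy.
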